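# Which Losses Disentangle Interactions and Dependencies?

Claude

*Autonomous unpublished manuscript*

## Abstract

The DIP decomposition splits the cooperation of two feature groups into a nonnegative interaction surplus and a dependence term that vanishes for independent groups. It was derived for squared error, presupposing that an optimal additive model exists. We determine exactly which losses admit such a split, among all Bregman losses in any dimension and all losses on a finite label set. They are the losses whose value function is a sum of squared-error and Poisson value functions in linearly independent coordinates. We assume no smoothness, strict convexity or link function. For these losses we construct the decomposition for any number of groups, whether or not an optimal model exists. The classification excludes cross-entropy, and we show that one further nonnegative term repairs it. For a binary target and two independent groups, this term is at least half the product of the standalone contributions, and the constant is sharp.

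## 1 INTRODUCTION

A feature importance score mixes what a feature predicts alone with what it predicts in combination with others. König, Günther and von Luxburg (2024) separate these parts. Their main theorem states that, under squared error, the joint predictive power of two groups minus their standalone powers equals an *interaction surplus* minus a *dependence term*. The labels are justified because the first term is nonnegative and vanishes without interactions, while the second vanishes without dependencies.

Counts and class labels are usually scored with other losses, and the choice matters. Suppose two independent risk factors, each present half of the time, each triple the rate of an event. Squared error reports cooperation between them, whereas the Poisson loss reports none. Now suppose that they each shift the log-odds of a binary outcome. Cross-entropy reports cooperation, although the factors are independent and the logistic model is additive.

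One might hope to avoid the last effect with a better definition of "no interaction". We prove that no definition works, and we identify all losses for which one does.

**Contributions**

- We extend the decomposition to the Poisson loss, to any number of groups, and to distributions without an optimal main effect model (Section 5).
- Our main result shows that this exhausts the possibilities: every loss with a DIP decomposition is built from squared-error and Poisson coordinates (Section 6).
- We give a three-term decomposition for cross-entropy, with a sharp lower bound on the new term (Section 7).

## 2 RELATED WORK

**Decompositions of Predictive Power.** The closest work is König et al. (2024), whose terminology we use. Their main theorem is the special case of our Theorem 6 with squared error, two groups and an attained optimum. Ontivero-Ortega et al. (2024) and Aghilar et al. (2026) define redundancy and synergy by optimizing a feature's gain over conditioning sets. That approach does not separate gains due to interactions from gains due to dependence.

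**Functional Decomposition.** Functional ANOVA for dependent inputs is an $\mathcal L^2$ theory (Hooker, 2007; Il Idrissi et al., 2023; Ferrere et al., 2026). Sums of function spaces need not be closed (Rüschendorf and Thomsen, 1993). Like Kuskova et al. (2026), we therefore measure interactions by a distance that need not be attained.

**Characterizations of Squared Error and Entropy.** For a smooth scalar generator with $\varphi''>0$, predictive power is superadditive over independent features exactly when $1/\varphi''$ is concave (Latała and Oleszkiewicz, 2000; Chafaï, 2004; Boucheron et al., 2005). From this literature we take the connection between superadditivity and convexity of the Jensen gap. Three other results single out the same pair of models as ours.

- Csiszár (1991) derives least squares and I-divergence from axioms on selection rules, including consistency with sums or with products.
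- Gail et al. (1984) show that linear and exponential regressions are the ones in which omitting an independent covariate leaves a treatment effect unbiased. Step 3 of our main proof arrives at a vector form of this collapsibility property.
- Letac (1989) shows that natural exponential families with affine variance function are Poisson–Gaussian. Our Step 5 uses the symmetry argument familiar from that theory.

We prescribe no composition rule, link or exponential family. The required structure is derived from the existence of a decomposition.

**Information Decomposition.** Under cross-entropy, cooperation is measured by interaction information, whose splitting is the subject of partial information decomposition (Williams and Beer, 2010). Our interaction term for this loss is a version of connected information (Schneidman et al., 2003). Independent causes typically become dependent given their effect, a phenomenon known as explaining away (Wellman and Henrion, 1993). Theorem 10 bounds its size from below.

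## 3 BACKGROUND

### 3.1 Notation

A data generating process (DGP) consists of features $X=(X_1,\dots,X_d)$ and a target $Y\in\mathbb R^k$. For $S\subseteq D:=\{1,\dots,d\}$, put $f_S=E(Y\mid X_S)$, $f=f_D$ and $\mu=EY$. Given a partition $J_1,\dots,J_m$ of $D$, we abbreviate $Z_i=X_{J_i}$ and $f_i=f_{J_i}$. Logarithms are natural, and $0\cdot\infty=0$.

### 3.2 Predictive Power for General Losses

A loss has the convex **generator** $\varphi$ if its minimal expected value under a label distribution $Q$ is $E_Qc(Y)-\varphi(E_QY)$, for a fixed function $c$. Observing $X_S$ then lowers the Bayes risk by
$$v(S)=E\varphi(f_S)-\varphi(\mu).$$
We call this the **predictive power** of $S$.

Every Bregman loss has a generator. Two examples are

- **squared error**, $L(y,u)=(y-u)^2$, with $\varphi(u)=u^2$;
- the **Poisson loss**, $L(y,u)=y\log(y/u)-y+u$, with $\varphi(u)=u\log u$.

Every loss on $K$ classes with finite Bayes risk also has one: encode $Y$ one-hot and let $\varphi$ be the negative Bayes risk. Cross-entropy gives $\varphi(p)=\sum_yp_y\log p_y$ and $v(S)=I(Y;X_S)$.

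We write $C$ for a nonempty open convex set of attainable means on which $\varphi$ is finite. For $K$ classes, $C$ is the open simplex, viewed as a subset of $\mathbb R^{K-1}$.

## 4 THE EXISTING CONSTRUCTION DOES NOT TRANSFER

**Definition 1 (Cooperative Impact).** The cooperative impact of $J_1,\dots,J_m$ is $\Psi=v(D)-\sum_iv(J_i)$.

König et al. (2024) fit the best additive model, take its excess risk as the interaction surplus, and attribute the rest of $\Psi$ to dependence. Two examples show the limits of this recipe. Derivations are in Appendix A.2.

**Example 2 (Spurious Dependence).** Let $Y=X_1\wedge X_2$ for independent fair coins, and use cross-entropy. Additive logistic models have arbitrarily small excess risk, yet $\Psi=\frac34\log3-\log2>0$. The recipe attributes all of this to the dependence between two independent features.

**Example 3 (No Optimal Additive Model).** Let $P(M=n)=2^{-n}$ for $n\ge1$. Given $M=n$, let $\xi_1,\xi_2$ be uniform signs that differ with probability $4^{-n}$. Put $Z_i=(M,\xi_i)$ and $Y=2^{M/2}(\xi_1-\xi_2)$. Then $EY^2<\infty$, but no additive model with square-integrable components minimizes the squared error.

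To avoid depending on one recipe, we state what a decomposition should achieve. A *coin DGP* has two independent fair coins as its features. Its *table* is $(f(0,0),f(0,1),f(1,0),f(1,1))$.

**Definition 4 (DIP Decomposition).** Consider finitely supported DGPs with two groups and with $f$ taking values in $C$. A DIP decomposition assigns to each of them numbers $\mathrm{Int}$ and $\mathrm{Dep}$ with $\Psi=\mathrm{Int}-\mathrm{Dep}$, such that:

- **(A1)** $\mathrm{Int}\ge0$.
- **(A2)** $\mathrm{Dep}=0$ if the groups are independent.
- **(A3)** Each point of $C$ has a neighborhood $U\subseteq C$ with the following property. For all $x,y,x'\in U$, there are $y'\in C$ and a coin DGP with table $(x,y,x',y')$ and $\mathrm{Int}=0$.

Axiom (A3) says that two small effects can be combined in *some* interaction-free way. It holds whenever $\mathrm{Int}$ vanishes on the models that are additive under some link, meaning any homeomorphism from $C$ onto an open set. It does not require a link, nor that $y'$ depend continuously on $x,y,x'$.

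## 5 DISENTANGLING UNDER SQUARED ERROR AND POISSON LOSS

In this section $Y$ is scalar and the features are arbitrary. For squared error we assume $EY^2<\infty$. For the Poisson loss we assume $Y\ge0$, $\mu>0$ and $E|Y\log Y|<\infty$.

**Definition 5 (Main Effect Model).** Let $a=(a_1,\dots,a_m)$, where $a_i$ is a function of $Z_i$.

For squared error, $a$ is *admissible* if each $a_i$ is square-integrable, and we set
$$g_a=\mu+\sum_i(a_i-Ea_i),\qquad u_i=\mu+a_i-Ea_i,\qquad \mathrm{CO}(a)=2\sum_{i<j}\operatorname{Cov}(a_i,a_j).$$

For the Poisson loss, $a$ is *admissible* if all $a_i\ge0$ and the expectations $Ea_i$, $E\prod_ia_i$ and $E(Y|\log a_i|)$ are finite. We set
$$g_a=\mu\frac{\prod_ia_i}{E\prod_ia_i},\qquad u_i=\mu\frac{a_i}{Ea_i},\qquad \mathrm{CO}(a)=\mu\log\frac{E\prod_ia_i}{\prod_iEa_i}.$$
The denominators are positive because every $a_i$ is positive almost surely on $\{Y>0\}$.

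In both cases we call $\mathrm{CO}(a)$ the *covariance* and $\mathrm{CP}(a)=\sum_iEL(f_i,u_i)\ge0$ the *cross-predictability*.

**Theorem 6 (Decomposition for Any Number of Groups).** *For either loss, the following hold.*

1. *Every admissible $a$ satisfies*
$$\Psi=EL(f,g_a)-\mathrm{CP}(a)-\mathrm{CO}(a).\tag{1}$$
*Consequently $\Psi=\mathrm{Int}-\mathrm{Dep}$, with the finite quantities*
$$\mathrm{Int}:=\inf_aEL(f,g_a)\ge0,\qquad \mathrm{Dep}:=\inf_a\big(\mathrm{CP}(a)+\mathrm{CO}(a)\big).$$
2. *If $a$ attains either infimum, then $f_i=E(g_a\mid Z_i)$ for all $i$.*
3. *Fix the law of $X$. Under squared error, $\mathrm{Dep}=0$ for every target if and only if the groups are pairwise independent. Under the Poisson loss, this happens if and only if they are mutually independent.*

The proof is in Appendix A.1.2.

**Interpretation.** The predictor $u_i$ contains only the main effect of group $i$. The standalone predictor $f_i$ also contains what that group reveals about the other main effects, and $\mathrm{CP}$ measures the discrepancy. At a squared-error optimum, part 2 gives
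$$\mathrm{CP}(a)=\sum_i\operatorname{Var}\Big(E\Big(\sum_{j\ne i}a_j\,\Big|\,Z_i\Big)\Big).$$
For $m=2$ this recovers the formula of König et al. (2024).

Identity (1) also covers suboptimal fits, which overstate $\mathrm{Int}$ and $\mathrm{Dep}$ by the same amount. In Example 3, where there is no optimum, we obtain $\mathrm{Int}=0$ and $\mathrm{Dep}=-4/5$.

**Example 7 (Correlated Risk Factors).** Let $X_1,X_2$ be fair coins that agree with probability $3/4$, and let $f=(1+2X_1)(1+2X_2)$. Under the Poisson loss, $\mathrm{Int}=0$. The impact $\Psi\approx-0.712$ comes from a cross-predictability of $0.182$ and a covariance of $0.530$.

## 6 NO OTHER LOSS ADMITS A DECOMPOSITION

We now state the main result, which is proved in Appendix A.1.3.

**Theorem 8 (Classification of Losses).** *Let $C\subseteq\mathbb R^k$ be open and convex, and let $\varphi:C\to\mathbb R$ be convex. A loss with generator $\varphi$ admits a DIP decomposition if and only if*
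$$\varphi=\ell_0+\sum_{j\in\mathcal G}\ell_j^2+\sum_{j\in\mathcal P}\ell_j\log\ell_j.\tag{2}$$
*Here $\mathcal G$ and $\mathcal P$ are disjoint, possibly empty index sets. All $\ell_j$ are affine, the gradients $(\nabla\ell_j)_{j\in\mathcal G\cup\mathcal P}$ are linearly independent, and $\ell_j>0$ on $C$ for $j\in\mathcal P$.*

*Moreover, in any DIP decomposition, a coin DGP with table $(x,y,x',y')$ and $\mathrm{Int}=0$ satisfies*
$$\ell_j(x)+\ell_j(y')=\ell_j(x')+\ell_j(y)\quad(j\in\mathcal G),\qquad \ell_j(x)\ell_j(y')=\ell_j(x')\ell_j(y)\quad(j\in\mathcal P).\tag{3}$$

**Interpretation.** The axioms determine both the possible losses and the meaning of "no interaction". Effects must add in the squared-error coordinates and multiply in the Poisson coordinates. The necessity proof uses only coin DGPs, so the obstruction for other losses already appears with two binary features.

**Corollary 9 (The Brier Score Is the Only Symmetric Choice).** *Suppose a loss on $K\ge2$ classes has a strictly convex generator that is invariant under relabeling the classes. It admits a DIP decomposition if and only if $\varphi(p)=c\sum_yp_y^2+c'$ on $C$, with $c>0$.*

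This excludes cross-entropy and the spherical score. The 0–1 loss is excluded as well, because its generator is not differentiable.

**Each Axiom Is Needed.** Without (A1), the Gamma generator $-\log u$ qualifies, with $\mathrm{Int}=\Psi$ and $y'=x'y/x$. Without (A2), every loss qualifies, with $\mathrm{Int}=0$. Without (A3), cross-entropy qualifies, by merging the first two terms of Theorem 10 below.

## 7 CROSS-ENTROPY REQUIRES A THIRD TERM

Let $Y$ have $K$ classes, with indicators $Y_y$ and probabilities $\mu_y>0$. The cross-entropy generator is a sum of $K$ Poisson generators. It fails (2) because the $K$ coordinates sum to one, and we now isolate the effect of this constraint.

Let $\mathrm{Int}_y$ and $\mathrm{Dep}_y$ be the Poisson terms of Theorem 6 for the target $Y_y$. An *additive softmax model* is
$$q_y=\frac1N\prod_ia_i^y,\qquad N=\sum_y\prod_ia_i^y,$$
where each $a^y$ is Poisson-admissible for $Y_y$. This includes all models whose logits are sums of bounded functions of single groups. Define
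$$\mathrm{Int}:=\inf_qE\,\mathrm{KL}(f\,\|\,q),\qquad \mathrm{Dep}:=\sum_y\mathrm{Dep}_y,\qquad \mathrm{Norm}:=\sum_y\mathrm{Int}_y-\mathrm{Int}.$$
We call $\mathrm{Norm}$ the **normalization surplus**. It is the predictive power gained by allowing multiplicative class scores to be divided by their sum.

**Theorem 10 (Cross-Entropy Decomposition).** *For any number of classes and groups,*
$$\Psi=\mathrm{Int}+\mathrm{Norm}-\mathrm{Dep},$$
*and the following hold.*

1. *$\mathrm{Int}\ge0$ and $\mathrm{Norm}\ge0$. If $f$ is an additive softmax model, then $\mathrm{Int}=0$. If the groups are mutually independent, then $\mathrm{Dep}=0$.*
2. *$\mathrm{Norm}$ and $\mathrm{Dep}$ depend only on the law of $X$ and the standalone predictors $f_1,\dots,f_m$.*
3. *For a binary target and two independent groups,*
$$\Psi\ \ge\ \mathrm{Norm}\ \ge\ \tfrac12\,v(J_1)\,v(J_2).$$
*The constant $\frac12$ cannot be increased, even as a lower bound for $\Psi$.*

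The proof is in Appendix A.1.5.

**Interpretation.** By part 2, a change of $f$ that preserves the standalone predictors affects only $\mathrm{Int}$. In Example 2, the whole impact is now normalization surplus. Part 3 yields the sharp inequality
$$I(Z_1;Z_2\mid Y)\ge\tfrac12\,I(Y;Z_1)\,I(Y;Z_2)$$
for binary $Y$ and independent $Z_1,Z_2$. Thus two independent groups that are each informative about a binary target always cooperate, whatever mechanism generates the target.

## 8 CONSEQUENCES FOR FEATURE IMPORTANCE

As König et al. (2024) observe, the gain $v(S\cup j)-v(S)$ equals $v(j)$ plus the cooperative impact of $j$ and $S$ in the DGP restricted to those features. Our results therefore split the gain as
$$v(j)+\mathrm{Int}-\mathrm{Dep}\quad\text{(Poisson loss)},\qquad v(j)+\mathrm{Int}+\mathrm{Norm}-\mathrm{Dep}\quad\text{(cross-entropy)}.$$
Taking $S=D\setminus j$ decomposes leave-one-covariate-out scores. Averaging over $S$ with Shapley weights decomposes SAGE values (Covert et al., 2020).

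## 9 CONCLUSION

Among losses with a generator, interactions and dependencies account for all cooperation exactly when the loss is built from linearly independent squared-error and Poisson coordinates. For symmetric, strictly proper classification losses, one can use the Brier score with two terms, or cross-entropy with three. All our results concern population quantities, and we leave finite-sample guarantees open.

## A THEORY

### A.1 Proofs

#### A.1.1 Auxiliary Lemmata

The first lemma is the standard Pythagorean identity for our two losses.

**Lemma 11 (Power of a Suboptimal Predictor).** *In the setting of Section 5, let $u$ be a function of $X_S$ with $Eu=\mu$. For squared error, assume $Eu^2<\infty$ and put $w(u)=2\operatorname{Cov}(Y,u)-\operatorname{Var}(u)$. For the Poisson loss, assume $u\ge0$ and $E(Y|\log u|)<\infty$, and put $w(u)=E(Y\log(u/\mu))$. Then*
$$v(S)=w(u)+EL(f_S,u),$$
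*and all three terms are finite.*

*Proof.* By conditioning on $X_S$, we may replace $Y$ by $f_S$ in $w(u)$. For squared error,
$$E(f_S-u)^2=\operatorname{Var}(f_S)-2\operatorname{Cov}(f_S,u)+\operatorname{Var}(u).$$
For the Poisson loss, $Ef_S=Eu$ gives
$$EL(f_S,u)=E\big(f_S\log(f_S/\mu)\big)-E\big(f_S\log(u/\mu)\big).$$
In both cases the first term on the right is $v(S)$, which is finite by Jensen's inequality. ∎

**Lemma 12 (A Pointwise Product Bound).** *Let $p\in(0,1)$ and $x,y\in[0,1]$, and suppose $z:=\frac{(x-p)(y-p)}{p(1-p)}>-1$. With $\mathrm{kl}$ denoting the KL divergence between Bernoulli distributions,*
$$z-\log(1+z)\ge\tfrac12\,\mathrm{kl}(x,p)\,\mathrm{kl}(y,p).$$

*Proof.* If $z=0$, both sides vanish. Otherwise put $\alpha=\frac{(x-p)^2}{p(1-p)}$ and $\beta=\frac{(y-p)^2}{p(1-p)}$, so that $\alpha\beta=z^2>0$. Jensen's inequality gives
$$\mathrm{kl}(x,p)\le\log\Big(\frac{x^2}p+\frac{(1-x)^2}{1-p}\Big)=\log(1+\alpha),$$
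and likewise $\mathrm{kl}(y,p)\le\log(1+\beta)$.

The function $t\mapsto\log\log(1+e^t)$ has derivative $(1-e^{-s})/s$, where $s=\log(1+e^t)$. This derivative decreases in $t$, so the function is concave. Evaluating it at $\log\alpha$, $\log\beta$ and their midpoint yields
$$\log(1+\alpha)\log(1+\beta)\le\log^2(1+|z|).$$

If $z>0$, put $r=\log(1+z)$. Then $z-\log(1+z)=e^r-1-r\ge r^2/2$. If $-1<z<0$, then $z-\log(1+z)\ge z^2/2\ge\frac12\log^2(1+|z|)$. ∎

#### A.1.2 Proof of Theorem 6

*Part 1.* Apply Lemma 11 to $g_a$ with $S=D$, and to each $u_i$ with $S=J_i$. This gives
$$\Psi=EL(f,g_a)-\mathrm{CP}(a)-\Big(\sum_iw(u_i)-w(g_a)\Big).$$
For squared error, the terms $\operatorname{Cov}(Y,a_i)$ cancel in the last bracket, leaving $\operatorname{Var}(\sum_ia_i)-\sum_i\operatorname{Var}(a_i)$. For the Poisson loss, the terms $E(Y\log a_i)$ cancel, leaving $\mu\log E\prod_ia_i-\mu\sum_i\log Ea_i$. In both cases the bracket equals $\mathrm{CO}(a)$, which proves (1).

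Now take infima in $\mathrm{CP}(a)+\mathrm{CO}(a)=EL(f,g_a)-\Psi$. They are finite, since $a\equiv1$ shows that $0\le\mathrm{Int}\le v(D)$.

*Part 2.* By (1) and Lemma 11, an optimal $a$ maximizes $w(g_a)$. Let $b$ be a bounded function of $Z_i$. Replace $a_i$ by $a_i+tb$ for squared error, or by $a_ie^{tb}$ for the Poisson loss. This preserves admissibility. The derivative of $w$ at $t=0$ is $2E((Y-g_a)b)$ or $E((Y-g_a)b)$, respectively. It vanishes for all $b$, so $E(g_a\mid Z_i)=f_i$.

*Part 3.* Under the stated independence, $\mathrm{CO}\equiv0$, so $\mathrm{Dep}\ge0$. The choice $a_i=f_i$ is admissible. In the Poisson case, this is because $E\prod_if_i=\mu^m$ and $E(Y|\log f_i|)=E|f_i\log f_i|<\infty$. This choice has $u_i=f_i$ and $\mathrm{CP}=0$, so $\mathrm{Dep}=0$.

Conversely, suppose $\mathrm{Dep}=0$ for every target. Whenever $Y=g_a$, the tuple $a$ attains both infima. Hence $\mathrm{CO}(a)=-\mathrm{CP}(a)\le0$.

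For squared error, take $Y=a_i\pm a_j$ with $i\neq j$ and arbitrary bounded $a_i,a_j$. It follows that $\operatorname{Cov}(a_i,a_j)=0$, which is pairwise independence.

For the Poisson loss, take $a_i=\mathbf 1_{B_i}$ and $Y=\prod_ia_i$, for events $B_i\in\sigma(Z_i)$ with $P(\bigcap_iB_i)>0$. It follows that $P(\bigcap_iB_i)\le\prod_iP(B_i)$. The inequality is trivial if the intersection is null. Sum it over the $2^m$ ways of replacing events by their complements. Both sides sum to one, so every inequality is an equality. ∎

#### A.1.3 Proof of Theorem 8

**Sufficiency.** The impact $\Psi$ is linear in $\varphi$ and vanishes for affine $\varphi$. Under (2), it is therefore the sum of the impacts of the scalar targets $\ell_j(f)$. We use squared error for $j\in\mathcal G$ and the Poisson loss for $j\in\mathcal P$. Define $\mathrm{Int}$ and $\mathrm{Dep}$ by summing the terms of Theorem 6. Then (A1) and (A2) hold.

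For (A3), view (3) as a linear system in $y'$. By linear independence it is solvable, and the solution nearest to $x$ depends continuously on $(x,y,x')$. This solution equals $x$ when $x=y=x'$. It thus lies in $C$ when all three points are near a given point of $C$. Each $\ell_j(f)$ is then additive or multiplicative, as required, so $\mathrm{Int}=0$.

**Necessity.** Write a table as $(t_{00},t_{01},t_{10},t_{11})\in C^4$, and let a dot denote averaging over an index. The impact of a coin DGP with this table is
$$\Psi=\tfrac14\sum_{a,b}\varphi(t_{ab})-\tfrac12\sum_a\varphi(t_{a\cdot})-\tfrac12\sum_b\varphi(t_{\cdot b})+\varphi(t_{\cdot\cdot}).\tag{4}$$
By (A2), $\Psi=\mathrm{Int}$ for coin DGPs. The other two axioms then give:

- **(P1)** $\Psi\ge0$ on $C^4$.
- **(P2)** Each point of $C$ has an open neighborhood $U$ such that any $x,y,x'\in U$ extend to a table $(x,y,x',y')$ with $\Psi=0$.

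We derive (2) from these two properties. We use the following facts about a finite convex function on an open set (Rockafellar, 1970, Theorems 25.2 and 25.5). It is differentiable almost everywhere, and at every point where its partial derivatives exist. Its gradient is continuous on the set where it exists.

*Step 1: $\varphi$ is continuously differentiable.* Consider the Jensen gap
$$H(x,y)=\tfrac12\varphi(x)+\tfrac12\varphi(y)-\varphi\big(\tfrac{x+y}2\big)\ge0.$$
Equation (4) reads
$$\Psi=\tfrac12H(t_{00},t_{01})+\tfrac12H(t_{10},t_{11})-H(t_{\cdot0},t_{\cdot1}).$$
By (P1), $H$ is midpoint convex. Being continuous, it is convex on $C^2$.

Fix $z\in C$ and choose $h$ such that $\varphi$ is differentiable at both $z+h$ and $z-h$. Almost every small $h$ works. For a direction $e$, put
$$\Delta_s(x)=\varphi(x+se)+\varphi(x-se)-2\varphi(x).$$
Convexity of $H$ at $(z+h,z-h)$ in the direction $(e,e)$ gives
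$$0\le\Delta_s(z)\le\tfrac12\Delta_s(z+h)+\tfrac12\Delta_s(z-h)=o(s)\qquad(s\downarrow0).$$
So the left and right derivatives at $z$ agree in every direction. Hence $\theta:=\nabla\varphi$ exists and is continuous on $C$.

*Step 2: reduction to strictly convex $\varphi$.* Let $\Gamma=\{H=0\}$. This set is convex, contains the diagonal, and is invariant under swapping $x$ and $y$. Therefore
$$W=\{r(y-x):r\ge0,\ (x,y)\in\Gamma\}$$
is a symmetric convex cone, that is, a linear subspace.

If $(x,y)\in\Gamma$, then $\varphi$ is affine on $[x,y]$. The supporting plane at $x$ then also touches the graph at $y$, so $\theta(x)=\theta(y)$.

Let $z\in C$ and $(x,y)\in\Gamma$. For small $s>0$, the point $z'=(z-sx)/(1-s)$ lies in $C$, and
$$\big(z,\,z+s(y-x)\big)=(1-s)(z',z')+s(x,y)\in\Gamma.$$
Thus $\theta$ is locally constant, hence constant, on each segment in $C$ with direction in $W$.

Fix $e\in W$. For small fixed $s\neq0$, the function
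$$z\mapsto\varphi(z+se)-\varphi(z)=s\langle\theta(z),e\rangle$$
has gradient $\theta(z+se)-\theta(z)=0$. So $\langle\theta(z),e\rangle$ is locally constant in $z$, hence constant on $C$. After subtracting a linear function from $\varphi$, it is zero for all $e\in W$.

Now $\varphi=\tilde\varphi\circ\pi$, where $\pi$ is the orthogonal projection onto $W^\perp$ and $\tilde\varphi$ is convex on the open convex set $\pi(C)$. If $\tilde\varphi$ is affine on $[\pi x,\pi y]$, then $(x,y)\in\Gamma$, and so $\pi x=\pi y$. Thus $\tilde\varphi$ is strictly convex. It inherits (P1) and (P2), because $\pi$ is an open map and (4) depends only on the projected table.

A representation (2) of $\tilde\varphi$ pulls back to one of $\varphi$, and the case $W^\perp=\{0\}$ is trivial. We may therefore assume that $\varphi$ is strictly convex.

*Step 3: translating the gradient acts affinely on means.* The map $\theta$ is now continuous and injective. By invariance of domain, it is a homeomorphism onto an open set. Let $\psi=\theta^{-1}$.

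By (P1), a table with $\Psi=0$ minimizes (4) over the open set $C^4$. Differentiating in $t_{ab}$ gives
$$\theta(t_{ab})=\theta(t_{a\cdot})+\theta(t_{\cdot b})-\theta(t_{\cdot\cdot}).$$
Subtract the equations with $a=0$ from those with $a=1$. For the table $(x,y,x',y')$, the result is
$$\theta(x')-\theta(x)=\theta(y')-\theta(y)=\theta\big(\tfrac{x'+y'}2\big)-\theta\big(\tfrac{x+y}2\big).\tag{5}$$

Fix a point of $C$, its neighborhood $U$ from (P2), and an open ball $B$ around it with closure in $U$. Choose $\delta>0$ such that $\theta(B)+t\subseteq\theta(U)$ for all vectors $t$ with $|t|<\delta$. Define
$$T_t:B\to U,\qquad T_t(x)=\psi(\theta(x)+t).$$
For $x,y\in B$, apply (P2) with $x'=T_t(x)$. All three differences in (5) then equal $t$. This says that $y'=T_t(y)$ and
$$T_t\big(\tfrac{x+y}2\big)=\tfrac12\big(T_t(x)+T_t(y)\big).$$
A continuous map on a ball that preserves midpoints is affine. So there are matrices $A_t$ and vectors $b_t$ with
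$$\psi(\eta+t)=A_t\psi(\eta)+b_t\qquad(\eta\in\theta(B),\ |t|<\delta).\tag{6}$$

*Step 4: the inverse Hessian exists and is affine.* The pair $(A_t,b_t)$ is a fixed linear function of the values of $T_t$ at an affine basis in $B$. It is therefore continuous in $t$, and $A_0=I$.

Integrate (6) against a smooth probability density in $t$, supported so close to $0$ that the average $\bar A$ of $A_t$ is invertible. The left side becomes a smooth function of $\eta$, and the right side becomes $\bar A\psi(\eta)+\bar b$. Hence $\psi$ is smooth on $\theta(B)$. Since the center of $B$ was arbitrary, $\psi$ is smooth everywhere, and so $(A_t,b_t)$ is smooth in $t$.

Differentiating (6) at $t=0$ shows that
$$V(x):=D\psi(\theta(x))$$
is affine in $x$ on $B$. As $C$ is connected, $V$ is affine on $C$.

The map $\psi$ is monotone, being the inverse of $\nabla\varphi$. It is also the gradient of $\eta\mapsto\langle\eta,\psi(\eta)\rangle-\varphi(\psi(\eta))$. So $V$ is symmetric and positive semidefinite.

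Suppose $e^\top V(z)e=0$ for some $z\in C$ and $e\neq0$. The nonnegative affine function $x\mapsto e^\top V(x)e$ then has an interior zero and vanishes identically. Hence $Ve\equiv0$, and $\psi$ is locally constant in the direction $e$. This contradicts injectivity. So $V$ is positive definite. By the inverse function theorem, $\varphi$ is smooth and $\nabla^2\varphi=V^{-1}$.

*Step 5: diagonalization.* An invertible affine change of variables preserves both the conclusion of Step 4 and the form (2). We may thus assume $0\in C$ and $V(0)=I$. Write $V(x)=I+R(x)$, where $R$ is linear with values in the symmetric matrices.

Differentiating $D\psi=V\circ\psi$ gives, with $x=\psi(\eta)$,
$$D^2\psi(\eta)[s,t]=R(V(x)s)\,t=R(s)t+R(R(x)s)\,t.$$
The left side is symmetric in $s$ and $t$. Comparing constant and linear terms in $x$ yields
$$R(s)t=R(t)s,\qquad R(R(x)s)\,t=R(R(x)t)\,s.$$
By the first identity, the second reads $R(t)R(s)x=R(s)R(t)x$. So the symmetric matrices $R(t)$ commute. They have a common orthonormal eigenbasis $(e_j)$, with $R(t)e_j=\lambda_j(t)e_j$ and $\lambda_j$ linear.

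The identity $R(e_i)e_j=R(e_j)e_i$ forces $\lambda_j(e_i)=0$ for $i\ne j$. In this basis, with $c_j=\lambda_j(e_j)$,
$$\nabla^2\varphi(x)=\operatorname{diag}\Big(\frac1{1+c_jx_j}\Big),\qquad 1+c_jx_j>0\text{ on }C.$$
If $c_j=0$, put $j\in\mathcal G$ and $\ell_j=x_j/\sqrt2$. Otherwise put $j\in\mathcal P$ and $\ell_j=(1+c_jx_j)/c_j^2$. Then $\sum_{\mathcal G}\ell_j^2+\sum_{\mathcal P}\ell_j\log\ell_j$ has the same Hessian as $\varphi$. The two functions differ by an affine function, which proves (2).

**The form of interaction-free tables.** The derivation of (5) used only (P1) and differentiability, so (5) also holds for the original $\varphi$. By (2),
$$\theta=\nabla\ell_0+\sum_{\mathcal G}2\ell_j\nabla\ell_j+\sum_{\mathcal P}(1+\log\ell_j)\nabla\ell_j.$$
Insert this into the first equality of (5). Linear independence gives (3). ∎

#### A.1.4 Proof of Corollary 9

A convex quadratic has the form (2), so the condition is sufficient.

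Conversely, assume (2). Strict convexity forces $|\mathcal G|+|\mathcal P|=K-1$. Hence $\det\nabla^2\varphi$ is a positive constant divided by $\prod_{\mathcal P}\ell_j$. Relabelings are isometries of the simplex that preserve $\varphi$, so they preserve this polynomial.

For $j\in\mathcal P$, let $\hat\ell_j$ be $\ell_j$ rescaled to equal one at the barycenter. By unique factorization, relabelings permute the $\hat\ell_j$. Their sum is thus a symmetric affine function on the simplex, and so it is constant. This contradicts linear independence unless $\mathcal P=\emptyset$.

So $\varphi$ is quadratic. Extend it to a quadratic polynomial on $\mathbb R^K$ and average over relabelings. The result is a linear combination of $1$, $\sum_yp_y$, $(\sum_yp_y)^2$ and $\sum_yp_y^2$. On the simplex it equals $c\sum_yp_y^2+c'$, and strict convexity gives $c>0$. ∎

#### A.1.5 Proof of Theorem 10

Summing Theorem 6 over the classes gives $\Psi=\sum_y\mathrm{Int}_y-\mathrm{Dep}$, which is the stated identity.

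For any additive softmax model,
$$\sum_{y,i}Y_y\log a_i^y\le\log N\le N.$$
Both bounds are integrable. Thus $N>0$ almost surely and $\log N$ is integrable.

*Part 1.* Choose an admissible $a^y$ for each class. Rescale $a_1^y$ so that $E\prod_ia_i^y=\mu_y$. This does not change $g_{a^y}$, and now $g_{a^y}=Nq_y$. Writing $f^y$ for the coordinates of $f$, we get
$$\sum_yL(f^y,g_{a^y})=\mathrm{KL}(f\,\|\,q)+(N-1-\log N).\tag{7}$$
The last bracket is nonnegative. Taking expectations and infima gives $\sum_y\mathrm{Int}_y\ge\mathrm{Int}$, that is, $\mathrm{Norm}\ge0$. The claims about $\mathrm{Int}$ follow from its definition. The claim about $\mathrm{Dep}$ follows from part 3 of Theorem 6.

*Part 2.* We have $E(Y_y|\log a_i^y|)=E(f_i^y|\log a_i^y|)$. So admissibility, $\mathrm{CP}$ and $\mathrm{CO}$ depend only on the law of $X$ and the $f_i$, and hence so does $\mathrm{Dep}$. The same is true of
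$$v(D)-E\,\mathrm{KL}(f\,\|\,q)=\sum_{y,i}E(f_i^y\log a_i^y)-E\log N-\sum_y\mu_y\log\mu_y$$
and of its supremum over $q$, which is $v(D)-\mathrm{Int}$. The claim follows from
$$\mathrm{Norm}=\big(v(D)-\mathrm{Int}\big)-\sum_iv(J_i)+\mathrm{Dep}.$$

*Part 3.* Independence gives $\mathrm{Dep}=0$, so $\Psi\ge\mathrm{Norm}$. Label the classes $0$ and $1$, and put $p=\mu_1$, $x=f_1^1$ and $y=f_2^1$.

By the proof of part 3 of Theorem 6, the standalone predictors attain both Poisson infima. The resulting models for the two classes are $xy/p$ and $(1-x)(1-y)/(1-p)$. Their sum is
$$N=1+z,\qquad z=\frac{(x-p)(y-p)}{p(1-p)}.$$
Take expectations in (7) and use $E\,\mathrm{KL}(f\,\|\,q)\ge\mathrm{Int}$. Together with Lemma 12 and independence, this gives
$$\mathrm{Norm}\ge E\big(z-\log(1+z)\big)\ge\tfrac12\,E\,\mathrm{kl}(x,p)\;E\,\mathrm{kl}(y,p)=\tfrac12v(J_1)v(J_2).$$

For sharpness, fix $\varepsilon\in(0,1)$. Let $X_1,X_2$ be independent, each equal to $0$ with probability $\varepsilon$ and to $1/(1-\varepsilon)$ otherwise. For small $p$, let $P(Y=1\mid X)=pX_1X_2$. As a function of the probability $u$ of class $1$, the generator is
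$$u\log u+(1-u)\log(1-u)=u\log u-u+\tfrac12u^2+O(u^3).$$
The term $u\log u$ contributes nothing to $\Psi$, by Theorem 6, and neither does $-u$. Since $EX_i=1$, we have
$$\operatorname{Var}(X_1X_2)-\operatorname{Var}(X_1)-\operatorname{Var}(X_2)=\operatorname{Var}(X_1)\operatorname{Var}(X_2).$$
Therefore, as $p\to0$,
$$\Psi=\frac{p^2}2\Big(\frac\varepsilon{1-\varepsilon}\Big)^2+O(p^3),\qquad v(J_i)=-p\log(1-\varepsilon)+O(p^2).$$
Letting $p\to0$ and then $\varepsilon\to0$ gives $\Psi/(v(J_1)v(J_2))\to\frac12$. ∎

### A.2 Examples

**Example 2.** The logits $n(X_1+X_2-\frac32)$ have excess risk tending to zero as $n\to\infty$. We have $v(D)=\log4-\frac34\log3$ and $v(J_i)=v(D)-\frac12\log2$. Hence $\Psi=\frac34\log3-\log2$.

**Example 3.** We have $EY=0$ and $v(D)=EY^2=\sum_n4\cdot4^{-n}=4/3$. The truncations $Y\mathbf 1_{\{M\le n\}}$ are additive with bounded components and converge to $Y$ in $\mathcal L^2$. So $\mathrm{Int}=0$, and an optimal model $a_1+a_2$ would equal $Y$.

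All four sign patterns occur given $M=n$. This forces $a_1=2^{n/2}\xi_1+c_n$ on that event, so $Ea_1^2\ge\sum_n2^{-n}2^n=\infty$.

Finally, $f_1=2\cdot4^{-M}2^{M/2}\xi_1$, and symmetrically for $f_2$. Thus $v(J_i)=\sum_n4\cdot16^{-n}=4/15$ and $\mathrm{Dep}=8/15-4/3=-4/5$.

**Example 7.** Take $a_i=1+2X_i$, so that $g_a=f$, $\mu=9/2$ and $Ea_i=2$. At $X_i=0$ and $X_i=1$, the predictor $f_i$ takes the values $3/2$ and $15/2$, while $u_i$ takes the values $9/4$ and $27/4$. Hence
$$\mathrm{CO}=\tfrac92\log\tfrac98\approx0.530,\qquad \mathrm{CP}=\tfrac32\log\tfrac23+\tfrac{15}2\log\tfrac{10}9\approx0.182.$$
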